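\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{as}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathfrak X}
\newcommand{\HH}{\mathbb H}
\newcommand{\Dn}{\mathcal D_n}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\textbf{Local Posterior Convergence of Nonparametric Binary and Poisson Regression Under Remote Misspecification: Two Sharp Thresholds for Smooth Gaussian Priors on the Torus}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we ask when the posterior at a point, in nonparametric logistic or log-linear Poisson regression, is protected from misspecification that occurs elsewhere. We work on the $d$-dimensional torus, with a covariate density bounded below and a true function that is merely bounded and measurable away from the point. The prior is a stationary Gaussian process with Fourier variances $\exp\{-\varphi(|j|)\}$, where $\varphi$ is non-decreasing, and is holomorphic and regularly varying with positive index in a sector. We find two sharp thresholds. For $d\ge2$, consistency is guaranteed wherever the truth is locally infinitely differentiable if and only if $\varphi(t)=o(t/\log t)$. For $d\ge1$, the rate $n^{-1/2}$, up to logarithms, is guaranteed wherever the truth is locally analytic if and only if $\varphi(t)=o(\sqrt t)$; otherwise no polynomial rate is guaranteed. The second condition is also necessary and sufficient for remote responses to have a vanishing effect, in total variation, on the posterior at points of smoothness. Under it, the local rate $n^{-1/2+\epsilon}$ holds even if the law of the data away from the point is arbitrary, subject to a finite second moment.
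\end{abstract}

\section{Introduction}

Gaussian process priors are a standard way of modelling a success probability or a mean count as an unknown function of covariates. For binary regression, \citet{GR06} established posterior consistency and \citet{VZ08} obtained rates. General theories that allow misspecification are due to \citet{KV06} and \citet{Sh09}.

Building on the last of these, \citet{CB20} studied binary and Poisson regression when the true function is only bounded. Two of their conclusions motivate this article. One is a nearly parametric rate of convergence. The other is that, when the truth has discontinuities, the posterior settles on a function that agrees with it elsewhere. Both are formulated through the Kullback--Leibler divergence, which is an average over the covariate space. With a very smooth prior and a rough truth, a fast rate cannot be expected on average: in Gaussian regression, the squared exponential prior gives only logarithmic rates over Sobolev classes \citep{VZ11}. But one is often interested in a particular covariate value, and may hope that both conclusions hold there if the truth is well behaved nearby.

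We determine when this hope is justified, within a regular class of infinitely smooth stationary priors on the torus. We assume canonical links, a bounded truth and a covariate density bounded below. If the Fourier variances of the prior are $\exp\{-\varphi(|j|)\}$, the exact condition for local consistency in dimension $d\ge2$ is $\varphi(t)=o(t/\log t)$. The exact condition for a nearly parametric local rate is $\varphi(t)=o(\sqrt t)$. For $\varphi(t)=t^\gamma$, and a point near which the truth is analytic, the results read as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
$0<\gamma<1/2$ & rate $(\log n)^C/\sqrt n$; remote responses are asymptotically irrelevant\\
$1/2\le\gamma<1$ & consistent, but no polynomial rate is guaranteed and credible intervals can fail\\
$\gamma\ge1$ & can be inconsistent if $d\ge2$\\
\bottomrule
\end{tabular}
\end{center}
The last row contains the periodized squared exponential prior. In our counterexamples the truth is constant near the point.

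The closest earlier work is on the screening effect in kriging, the near irrelevance of distant observations for linear prediction \citep{St02,St11}. There the error is averaged over the Gaussian model itself, and the spectral condition proposed by \citet{St11} amounts here to $\varphi(t)=o(t)$. Our results show that against a fixed truth the requirements are stricter. \citet{VB10} related pointwise consistency of noiseless kriging to Lebesgue constants, and \citet{KO26} criticized the squared exponential kernel for treating local information as global. Pointwise posterior theory for finitely smooth priors has been given by \citet{YBP17} for Gaussian responses and by \citet{SC18} for exponential families, under global smoothness assumptions on the truth. We know of no earlier necessary and sufficient condition for a posterior to localize misspecification.

Several of our ideas have classical sources. The description of a linear smoother by an equivalent kernel is due to \citet{Si84}; see \citet{SW05} for Gaussian processes. The failure of localization for spherical Fourier sums is surveyed by \citet{AIN76}, and the use of smooth filters to recover piecewise smooth functions by \citet{Ta07}. Our decay estimate adapts the complex translation method of \citet{CT73}.

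The article is organized as follows. Section~\ref{outline} explains the main ideas. Sections~\ref{binary} and~\ref{poisson} set up the two models, and Section~\ref{assumptions} lists and discusses the assumptions. Consistency is treated in Section~\ref{main}, rates in Section~\ref{rate}, and further consequences in Section~\ref{miss}. Section~\ref{conclusion} concludes. Appendix~\ref{appA} collects the known results that we use, Appendix~\ref{appB} proves the positive statements, and Appendix~\ref{appC} constructs the counterexamples.

\section{An outline of the main ideas}\label{outline}

The thresholds can be anticipated from a linear calculation, which we give only for intuition. With Gaussian responses and uniform covariates, the posterior mean is close to the truth filtered by the multiplier
\[
\frac{1}{1+\exp\{\varphi(|j|)-\log n\}}.
\]
This falls from one to zero near the frequency $k_n$ at which $\varphi(k_n)=\log n$. There it is nearly a logistic function of $|j|$, with poles at distance $\pi/\varphi'(k_n)$ from the real axis. The truth at distance $\rho$ should therefore have an influence of about $\exp\{-\pi\rho/\varphi'(k_n)\}$.

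When $d\ge2$, contributions from different directions can add in phase and gain a power of $k_n$. For consistency the exponential must beat this power for every $\rho$, which means $\varphi'(t)\log t\to0$. For a polynomial rate it must beat a fixed power of $n=e^{\varphi(k_n)}$, which means $\varphi'(t)\varphi(t)\to0$.

In our models the posterior is not Gaussian. Moreover, we do not know in advance that its mean is bounded, so the curvature of the log-likelihood may degenerate. We handle this by showing that the exact posterior mean solves a linear equation with data-dependent weights that are not too small. The Green function of this equation decays exponentially, however irregular the weights. Applying the same argument to exponential tilts of the posterior turns bounds on the mean into bounds on the distribution. For the counterexamples we construct remote perturbations for a sequence of sample sizes, solve the nonlinear equation for each, and combine them into one true function.

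\section{Model setup and preliminaries of binary regression}\label{binary}

The covariate space is the torus $\X=\mathbb R^d/2\pi\mathbb Z^d$. We write $dx$ for its uniform probability measure, $|x-y|$ for its distance and $B(x,\rho)$ for its open balls. The Fourier coefficients of $f$ with respect to $e_j(x)=e^{\ii j\cdot x}$, $j\in\mathbb Z^d$, are denoted by $\hat f_j$. The data are $\Dn=\{(X_i,Y_i):i\le n\}$, and the model is
\begin{equation}
Y_i\mid X_i\sim\mathrm{Bernoulli}\{H(\eta(X_i))\},\qquad H(u)=\frac{e^u}{1+e^u},\qquad \eta\sim\pi .
\end{equation}
The prior $\pi$ is the law of a centred Gaussian process with covariance
\begin{equation}
K(x,y)=\sum_j\sigma_je_j(x-y),\qquad \sigma_j=\sigma_{-j}=e^{-\Phi(j)}>0.
\end{equation}
It does not depend on $n$. Its reproducing kernel Hilbert space $\HH$ has squared norm $\|f\|_\HH^2=\sum_j|\hat f_j|^2/\sigma_j$.

\section{Model setup and preliminaries of Poisson regression}\label{poisson}

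For non-negative integer responses we use the same prior, and the model is
\begin{equation}
Y_i\mid X_i\sim\mathrm{Poisson}\{H(\eta(X_i))\},\qquad H(u)=e^u .
\end{equation}
In both models, with $\Psi'=H$, the posterior is
\begin{equation}
\pi(d\eta\mid\Dn)\propto\exp\Big[\sum_{i=1}^n\{Y_i\eta(X_i)-\Psi(\eta(X_i))\}\Big]\pi(d\eta).
\end{equation}
Every result below holds for each of the two models.

\section{Assumptions and their discussions}\label{assumptions}

\begin{as}\label{A1}
The pairs $(X_i,Y_i)$ are independent and identically distributed, $EY_1^2<\infty$, and the law $Q$ of $X_1$ satisfies $dQ\ge q_0\,dx$ for some $q_0>0$.
\end{as}

\begin{as}\label{A2}
$E(Y_1\mid X_1=x)=H(\eta_0(x))$ for a bounded measurable function $\eta_0$.
\end{as}

\begin{as}\label{A3}
$\Phi(j)/\log|j|\to\infty$ as $|j|\to\infty$.
\end{as}

\begin{as}\label{A4}
$\Phi(j)=\varphi(|j|)$, where $\varphi$ is non-decreasing on $[0,\infty)$ and eventually positive. Further, $\varphi$ extends holomorphically to a sector $\{|z|>t_0,\ |\arg z|<\alpha_0\}$, in which $z\varphi'(z)/\varphi(z)\to\gamma\in(0,\infty)$ as $|z|\to\infty$.
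\end{as}

\subsection{Discussion of the assumptions}

We call a law of the data \emph{admissible} if it satisfies Assumptions~\ref{A1} and~\ref{A2}. As in \citet{CB20}, $\eta_0$ may be discontinuous. The counts need not be Poisson, so overdispersion and zero inflation are allowed. The links are not truncated.

Assumption~\ref{A3} says that the sample paths are infinitely differentiable. Assumption~\ref{A4} implies it. The latter covers $\varphi(t)=ct^\gamma(\log t)^a$ for large $t$, the periodized squared exponential kernel ($\gamma=2$), and the periodizations of integrable rational quadratic kernels ($\gamma=1$). Priors of finite smoothness, such as the Mat\'ern family, are not treated here.

Under Assumption~\ref{A4} we define, for large $n$, a frequency $k_n$ and a length $\ell_n\in(0,\infty]$ by
\begin{equation}
\varphi(k_n)=\log n,\qquad \ell_n=\sup_{t\ge k_n}\frac{\varphi(t)}{t}.
\end{equation}
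For $\varphi(t)=t^\gamma$ with $\gamma<1$, this gives $\ell_n=(\log n)^{1-1/\gamma}$.

\section{Main results on local posterior convergence}\label{main}

Fix $x_0\in\X$. All limits of random quantities are in probability. We say that the posterior \emph{contracts at $x_0$ at rate $\epsilon_n$} if
\[
\pi\big(|\eta(x_0)-\eta_0(x_0)|>\epsilon_n\mid\Dn\big)\to0,
\]
and that it is \emph{consistent at $x_0$} if this holds for every positive constant sequence. We say that it is \emph{displaced at $x_0$ by $\epsilon_n$} if, along a subsequence,
\[
\pi\big(\eta(x_0)>\eta_0(x_0)+\epsilon_n\mid\Dn\big)\to1 .
\]
Along such a subsequence, the coverage of an equal-tailed credible interval of any fixed level tends to zero.

Our first result shows that the influence of the truth decays exponentially on the scale $\ell_n$.

\begin{theorem}\label{T1}
Under Assumption~\ref{A4} there are $c,C>0$, depending only on the prior, with the following property. For every admissible law, every $\rho\in(0,1]$, and every non-random, uniformly bounded sequence $g_n\in\HH$, the posterior contracts at $x_0$ at rate
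\begin{equation}\label{oracle}
(\log n)^C\Big\{\sup_{B(x_0,\rho)}|g_n-\eta_0|+\frac{1+\|g_n\|_\HH}{\sqrt n}+e^{-c\rho/\ell_n}\Big\}.
\end{equation}
\end{theorem}

Only the values of $\eta_0$ on $B(x_0,\rho)$ enter \eqref{oracle}. The resulting condition for consistency is also necessary.

\begin{theorem}\label{T2}
Let Assumption~\ref{A4} hold.
\begin{enumerate}
\item[(i)] If $\varphi(t)=o(t/\log t)$, then the posterior is consistent at $x_0$ under every admissible law for which $\eta_0$ is $C^\infty$ near $x_0$.
\item[(ii)] If $d\ge2$ and $\varphi(t)\neq o(t/\log t)$, then there is a continuous $\eta_0$, vanishing near $x_0$, for which the posterior is displaced at $x_0$ by a positive constant.
\end{enumerate}
\end{theorem}

In part (ii), and in all later counterexamples, the covariates are uniform and the responses are exactly Bernoulli or Poisson with mean $H(\eta_0)$.

The threshold is neither analyticity nor quasi-analyticity of the sample paths. For $\varphi(t)=t/\log t$ the paths are not analytic, and (ii) applies. For $\varphi(t)=t/(\log t\,\log\log t)$ they are quasi-analytic, so that a path is determined by its restriction to any ball, and yet (i) applies.

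\section{Rate of convergence}\label{rate}

A much rougher prior is needed if remote misspecification is not to affect the rate.

\begin{theorem}\label{T3}
Let Assumption~\ref{A4} hold, and let $d\ge1$.
\begin{enumerate}
\item[(i)] If $\varphi(t)=o(\sqrt t)$, then the posterior contracts at $x_0$ at rate $(\log n)^C/\sqrt n$ under every admissible law for which $\eta_0$ is real analytic near $x_0$. Here $C$ depends only on the prior.
\item[(ii)] If $\varphi(t)\ne o(\sqrt t)$, then for every $\delta>0$ there is $\eta_0\in C^\infty(\X)$, vanishing near $x_0$, for which the posterior is displaced at $x_0$ by $n^{-\delta}$.
\end{enumerate}
\end{theorem}

If the rate is required to be uniform over truths, the square root barrier needs neither isotropy nor regularity of the spectrum.

\begin{theorem}\label{T4}
Let Assumption~\ref{A3} hold, and suppose that $\Phi(j)\ne o(\sqrt{|j|})$. For every $\delta>0$ there are $\rho>0$ and functions $\eta_{0,n}$, vanishing on $B(x_0,\rho)$ and tending to zero in $C^\infty(\X)$, such that the posterior based on $n$ observations from $\eta_{0,n}$ is displaced at $x_0$ by $n^{-\delta}$.
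\end{theorem}

Locality therefore has a cost. For a prior that escapes Theorem~\ref{T4}, the number of frequencies with $n\sigma_j\ge1$ grows faster than $(\log n)^{2d}$. For the periodized squared exponential prior it is of order $(\log n)^{d/2}$.

\section{Consequences of model misspecification}\label{miss}

Below the square root threshold, the assumptions on the covariates and the truth are needed only near $x_0$, with a slight loss in the rate.

\begin{theorem}\label{T5}
Let Assumption~\ref{A4} hold with $\varphi(t)=o(\sqrt t)$. Let the data be independent and identically distributed with $EY_1^2<\infty$. Suppose that, on some neighbourhood of $x_0$, we have $dQ\ge q_0\,dx$ with $q_0>0$, and $E(Y_1\mid X_1=x)=H(\eta_0(x))$ with $\eta_0$ real analytic. Then the posterior contracts at $x_0$ at rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$.
\end{theorem}

Away from $x_0$ the success probability may thus equal zero or one, the mean count may vanish, and there may be regions without data. In particular, Theorem~\ref{T5} applies to covariates in any compact subset of $\mathbb R^d$, once that set is placed inside a period cell.

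\subsection{Consequences from the subjective Bayesian perspective}

Consider two Bayesians who share a prior and see the same data near $x_0$, but receive different responses elsewhere. Formally, let $(X_i,Y_i,Y_i')$ be independent and identically distributed, with both $(X_i,Y_i)$ and $(X_i,Y_i')$ admissible. Suppose that $x_0$ has a neighbourhood on which $\eta_0$ is $C^\infty$, and such that $Y_i=Y_i'$ whenever $X_i$ lies in it. We say that the prior \emph{screens} if, in every such situation, the total variation distance between the two posterior distributions of $\eta(x_0)$ tends to zero.

\begin{theorem}\label{T6}
Under Assumption~\ref{A4}, the prior screens if and only if $\varphi(t)=o(\sqrt t)$. Otherwise the distance can tend to one along a subsequence.
\end{theorem}

Between the two thresholds, the two Bayesians ultimately make the same prediction for a new response at $x_0$, by Theorem~\ref{T2}. They may nevertheless report disjoint credible intervals for its mean.

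\section{Conclusion and future work}\label{conclusion}

For the regular stationary priors considered here, we have found the exact smoothness at which remote misspecification starts to affect local inference, and, for $d\ge2$, the exact smoothness at which it destroys local consistency. Both lie strictly below analyticity. A prior such as $\sigma_j=\exp(-|j|^{1/3})$ is nearly parametric wherever the truth is locally analytic, whatever discontinuities the truth has elsewhere.

We have not settled local consistency for $d=1$ when $\varphi(t)\neq o(t/\log t)$, since our counterexample uses focusing from many directions. Non-canonical links and random length scales also remain to be studied.

\newpage
\section*{Appendix}
\appendix

\section{Known results and elementary estimates}\label{appA}

\subsection{Results from the literature}

\begin{itemize}
\item[(F1)] If $\xi\in\mathbb R^N$ has density proportional to $e^{-V}$, with $V$ twice continuously differentiable and $V''>0$, then $\Var(a\cdot\xi)\le E\{a\cdot V''(\xi)^{-1}a\}$. Marginals of log-concave densities are log-concave \citep{BL76}.

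\item[(F2)] Log-concave densities on $\mathbb R$ with mean zero and variance one are bounded by $Ce^{-c|t|}$, with absolute constants \citep{KS16}. If laws with log-concave densities converge weakly to a law with a density, they converge in total variation \citep{CS10}.

\item[(F3)] Call $f$ \emph{Gevrey} if $|\partial^\alpha f|\le C^{|\alpha|+1}(\alpha!)^{3/2}$ for all $\alpha$. There exist compactly supported Gevrey cutoffs and mollifiers. The product of such a cutoff with a function analytic near its support is Gevrey \citep[Sections 1.3, 1.4 and 8.4]{Ho90}. Integration by parts gives $|\hat f_j|\le C\exp(-c|j|^{2/3})$ for Gevrey $f$ on $\X$.

\item[(F4)] The distribution $\sum_je^{\ii u|j|}e_j(x)$ on $\mathbb R\times\X$ is $C^\infty$ near every $(u,x)$ for which no geodesic of length $|u|$ joins $0$ to $x$ \citep{DG75}.

\item[(F5)] Let $d\ge2$ and $\nu=(d-1)/(d+1)$. Uniformly in $t\ge0$ and $x\in[-\pi,\pi]^d$,
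\[
\sum_{|j|\le t}e^{\ii j\cdot x}=\int_{|\omega|\le t}e^{\ii\omega\cdot x}d\omega+O\{(1+t)^{d-1-\nu}\}.
\]
\end{itemize}

Statement (F5) is Landau's lattice point estimate. We recall its proof, which shows the uniformity in $x$. For $t\ge1$, mollify the indicator of the ball at scale $s=t^{-\nu}$. Its Fourier transform at $\xi$ is then $O\{t^{(d-1)/2}|\xi|^{-(d+1)/2}(1+s|\xi|)^{-d}\}$. The terms $\xi=x+2\pi l$, $l\ne0$, in Poisson's formula therefore sum to $O\{(t/s)^{(d-1)/2}\}=O(t^{d-1-\nu})$. The case $x=0$ shows that $O(t^{d-1-\nu})$ lattice points lie within $s$ of the sphere. This bounds the mollification error for every $x$.

\subsection{Consequences of Assumption~\ref{A4}}

Integrating $\varphi'/\varphi$ and using Cauchy's estimate, we obtain for large $t$
\begin{equation}\label{rv}
\frac{\varphi(at)}{\varphi(t)}\to a^\gamma,\qquad
\sup_{|\zeta-t|\le ct}|\varphi'(\zeta)|\le C\frac{\varphi(t)}t,\qquad
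|\varphi''(t)|\le C\frac{\varphi'(t)}t .
\end{equation}
Also $k_n=(\log n)^{1/\gamma+o(1)}$. Hence
\begin{equation}\label{ell}
\varphi(t)=o(t/\log t)\ \Rightarrow\ \ell_n=o(1/\log\log n),\qquad
\varphi(t)=o(\sqrt t)\ \Rightarrow\ \ell_n=o(1/\log n).
\end{equation}
For $t\ge k$ and large $k$ we have $\varphi(t)-\varphi(k)\ge\frac\gamma2\varphi(k)\log(t/k)$. Therefore, in any dimension and for each $p\ge0$,
\begin{equation}\label{count}
\sum_{j\in\mathbb Z^d}(1+|j|)^p\min\{1,e^{\varphi(k)-\varphi(|j|)}\}\le C_pk^{d+p}.
\end{equation}
Finally, fix $\delta_0>0$ with $\delta_0^\gamma<1/4$, and let $S_nf=\sum_{|j|\le\delta_0k_n}\hat f_je_j$. For large $n$,
\begin{equation}\label{trunc}
\|S_nf\|_\HH\le n^{1/8}\|f\|_2 .
\end{equation}

\section{Proofs of the positive results}\label{appB}

Assumption~\ref{A3} is in force throughout, and Assumptions~\ref{A1} and~\ref{A2} are in force until Section~\ref{pfT5}. The letters $c,C$ denote positive constants that may change from line to line. Lemmas~\ref{L1}--\ref{L4} hold uniformly over laws with given bounds on $q_0$, $EY_1^2$ and $\|\eta_0\|_\infty$, so in them the truth may depend on $n$.

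\subsection{Estimates for the covariates and the noise}

Put
\[
\|f\|_n^2=\|f\|_\HH^2+n\|f\|_2^2,\qquad
D=\log n+\sum_j(1+|j|^2)\frac{n\sigma_j}{1+n\sigma_j}.
\]
The last fraction is at most $(n\sigma_j)^\epsilon$ for every $\epsilon\in(0,1)$, so $D=n^{o(1)}$. Under Assumption~\ref{A4}, \eqref{count} gives $D\le(\log n)^C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sup}
\|f\|_\infty^2+\|\nabla f\|_\infty^2\le\frac Dn\|f\|_n^2 .
\end{equation}

\begin{lem}\label{L1}
Fix a measurable $U\subseteq\X$, a non-random uniformly bounded sequence of functions $g=g_n$, and $b=n^{-\epsilon}$ with $0<\epsilon<1/d$. With probability tending to one, the following hold for all $f\in\HH$.
\begin{enumerate}
\item[(a)] $\big|\sum_{X_i\in U}|f(X_i)|^2-n\int_U|f|^2dQ\big|\le n^{-1/4}\|f\|_n^2$.
\item[(b)] The sum $\sum_{X_i\in U}\{Y_i-H(g(X_i))\}f(X_i)$ is within $D\|f\|_n$ of its expectation.
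\item[(c)] For every $x$ there are weights $a_i$, not depending on $f$ and vanishing unless $|X_i-x|\le b$, such that
\[
|a_i|\le\frac C{nb^d},\qquad\sum_i|a_i|\le C,\qquad\Big|f(x)-\sum_ia_if(X_i)\Big|\le\frac{\|f\|_\HH}n.
\]
The same holds with $b\,\partial_lf(x)$ in place of $f(x)$.
\end{enumerate}
For independent and identically distributed data, parts (a) and (b) use only $EY_1^2<\infty$, and part (c) uses only the lower bound on $Q$ near the points $x$ concerned.
\end{lem}

\begin{proof}
By \eqref{sup}, evaluation at a point has squared norm at most $D/n$ on $(\HH,\|\cdot\|_n)$. The centred quadratic form in (a) therefore has expected squared Hilbert--Schmidt norm at most $D^2/n$. If $Z$ is the centred functional in (b), its squared norm is $\sum_j|Z(e_j)|^2/(n+\sigma_j^{-1})$, which has expectation at most $CD$. Markov's inequality gives (a) and (b).

For (c), choose $p$ with $b^p\le n^{-2}$. Divide a cube centred at $x$ and inscribed in $B(x,b)$ into $J^d$ equal cells. If $J$ is large, depending on $p$ and $d$, then the supremum over the cube of any polynomial $P$ of degree less than $p$ is at most twice its largest modulus on any selection of one point per cell. By duality, $P(x)$ and $b\,\partial_lP(x)$ are linear combinations of the selected values, with bounded coefficients.

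A binomial tail bound and a union bound over a grid show that every such cell contains at least $cnb^d$ covariates. Average over that many disjoint selections, and apply Taylor's theorem with $\|f\|_{C^p}\le C\|f\|_\HH$.
\end{proof}

\subsection{Decay of the Green function}

Let $W$ be a finite positive measure on $\X$. On the complexification of $\HH$, put $a(f,u)=\langle f,u\rangle_\HH+\int f\bar u\,dW$, and suppose that
\begin{equation}\label{coer}
a(f,f)\ge\|f\|_n^2/M\quad\text{for all }f,\text{ where }M\ge1 .
\end{equation}
The Green function $R_x\in\HH$ is defined by $a(R_x,u)=\overline{u(x)}$ for all $u$. It is real, and \eqref{sup} gives
\begin{equation}\label{green0}
\|R_x\|_n\le M\sqrt{D/n},\qquad\|R_x\|_\infty\le MD/n .
\end{equation}

\begin{lem}\label{L2}
Let Assumption~\ref{A4} hold and let $0<\epsilon\le1/20$. There are $c,C>0$, depending only on $\epsilon$ and the prior, such that for large $n$, whenever $M\le n^\epsilon$, $0<\rho\le1$ and $|x-y|\ge\rho$,
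\[
n|R_x(y)|\le CMD\,e^{-c\rho/\ell_n}+n^{-1+5\epsilon}.
\]
\end{lem}

\begin{proof}
By \eqref{green0} we may suppose that $\ell_n<\infty$. After relabelling the coordinates, $\vartheta=y_1-x_1$ satisfies $\rho/\sqrt d\le|\vartheta|\le\pi$. Fix $\delta\in(0,1)$ with $(2\delta)^\gamma<\epsilon$, and put $r=c_1/\ell_n$. Since $\ell_n\ge(\log n)/k_n$, we have $r=o(k_n)$. For complex $|z|\le r$ define
\[
L_z(j)=
\begin{cases}
\exp\varphi\big(\sqrt{(j_1+z)^2+j_2^2+\dots+j_d^2}\big),&|j|\ge\delta k_n,\\
\exp\varphi(|j|),&|j|<\delta k_n.
\end{cases}
\]
For $|j|\ge\delta k_n$ we have $\varphi(|j|)/|j|\le\ell_n/\delta$. By \eqref{rv}, the exponent in $L_z(j)$ is thus within $1/2$ of $\varphi(|j|)$, provided that $c_1$ is small. The forms
\[
a_z(f,u)=\sum_jL_z(j)\hat f_j\overline{\hat u_j}+\int f\bar u\,dW
\]
are therefore bounded and holomorphic in $z$, and satisfy $\operatorname{Re}a_z(f,f)\ge a(f,f)/2$. By the Lax--Milgram theorem, the equation $a_z(R^z,u)=\overline{u(x)}$ has a solution $R^z$ that is holomorphic in $z$, with $\|R^z\|_n\le2M\sqrt{D/n}$. Hence $F(z)=R^z(y)$ is holomorphic and $|F|\le2MD/n$.

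Let $t\in[0,r]$ be an integer. Multiplication by a character shifts Fourier coefficients and leaves the integral against $W$ unchanged. Hence $\tilde R(\xi)=e^{-\ii t(\xi_1-x_1)}R_x(\xi)$ solves $\tilde a_t(\tilde R,u)=\overline{u(x)}$, where $\tilde a_t$ is defined like $a_t$ but with the first line of $L_t$ used for all $j$. The two multipliers differ by at most $\exp\varphi(2\delta k_n)\le n^\epsilon$, so
\[
|(\tilde a_t-a_t)(f,u)|\le n^{-1+\epsilon}\|f\|_n\|u\|_n .
\]
In particular $\tilde a_t(f,f)\ge\|f\|_n^2/(4M)$. It follows that $\|\tilde R-R^t\|_n\le4Mn^{-1+\epsilon}\|R^t\|_n$, and so
\begin{equation}\label{osc}
|e^{-\ii t\vartheta}R_x(y)-F(t)|\le8M^2Dn^{-2+\epsilon}.
\end{equation}

The integer $s=\lceil\pi/(3|\vartheta|)\rceil\le C/\rho$ satisfies $|e^{-\ii s\vartheta}-1|\ge1$. Take the $N$th difference with step $s$ in \eqref{osc}, where $Ns\le r/2$. By Cauchy's estimate, $|F^{(N)}|\le(2N/r)^N\sup|F|$ on $[0,r/2]$. Therefore
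\[
n|R_x(y)|\le2MD\,(2sN/r)^N+8\cdot2^NM^2Dn^{-1+\epsilon}.
\]
Put $\Lambda=r/(2es)\ge c\rho/\ell_n$ and $N=\lfloor\min(\Lambda,\epsilon\log n)\rfloor$. The second term is at most $8Dn^{-1+4\epsilon}$. If $\Lambda\le e^{1/\epsilon}\log n$, then $(2sN/r)^N\le e^{-N}\le Ce^{-c\Lambda}$. Otherwise $(2sN/r)^N\le e^{-N/\epsilon}\le C/n$. Both cases give the claim.
\end{proof}

\subsection{The equation for the posterior mean}

For $|\theta|\le\sqrt n\log n$, let $\pi_\theta(d\eta)\propto e^{\theta\eta(x_0)}\pi(d\eta\mid\Dn)$. Let $E_\theta$ be the corresponding expectation, and put
\[
m(x)=m_\theta(x)=E_\theta\eta(x),\qquad \bar H_i=E_\theta H(\eta(X_i)).
\]
The posterior cumulant generating function of $\eta(x_0)$ is $\int_0^\theta m_t(x_0)\,dt$. By Chernoff's bound, for any numbers $\beta$ and $B$,
\begin{equation}\label{chernoff}
\sup_{|\theta|\le\sqrt n}|m_\theta(x_0)-\beta|\le B\quad\Longrightarrow\quad
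\pi\Big(|\eta(x_0)-\beta|>B+\frac{\log n}{\sqrt n}\,\Big|\,\Dn\Big)\le\frac2n .
\end{equation}

Gaussian integration by parts gives $m=\sum_i(Y_i-\bar H_i)K(\cdot,X_i)+\theta K(\cdot,x_0)$, that is,
\begin{equation}\label{stein}
\langle m,f\rangle_\HH=\sum_i(Y_i-\bar H_i)f(X_i)+\theta f(x_0)\qquad\text{for real }f\in\HH .
\end{equation}
Applying (F1) to the values of $\eta$ at $x,x_0,X_1,\dots,X_n$, we get
\begin{equation}\label{bl}
\Var_\theta\eta(x)\le E_\theta\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\HH^2+\sum_iH'(\eta(X_i))f(X_i)^2}\le K(x,x).
\end{equation}
This remains true after a further linear tilt, so $E_\theta e^{t\{\eta(x)-m(x)\}}\le e^{t^2K(x,x)/2}$ for all $t$. The ratio $H(u+z)/H(u)$ lies between $e^{-|z|}$ and $e^{|z|}$, and in the binary case so does the corresponding ratio for $1-H$. It follows that, for any data,
\begin{equation}\label{shift}
\bar H_i=H(m(X_i)+c_i),\qquad|c_i|\le C .
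\end{equation}

\begin{lem}\label{L3}
Fix $A>0$. With probability tending to one, for all $|\theta|\le\sqrt n\log n$:
\begin{enumerate}
\item[(a)] $\|m\|_n^2\le CnD$, and hence $\|m\|_\infty+\|\nabla m\|_\infty\le CD$;
\item[(b)] $|\bar H_i-H(m(X_i))|\le n^{-3/4}$ whenever $|m(X_i)|\le A$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{shift} and the boundedness of $\eta_0$,
\begin{equation}\label{sign}
\{H(\eta_0(X_i))-\bar H_i\}m(X_i)\le C-c|m(X_i)|.
\end{equation}
Take $f=m$ in \eqref{stein}, and use \eqref{sup} and Lemma~\ref{L1}(b) with $g=\eta_0$. This gives
\[
\|m\|_\HH^2+c\sum_i|m(X_i)|\le Cn+2D^{3/2}\|m\|_n .
\]
Suppose that $S=\|m\|_n/\sqrt n\ge1$. Since $\|m\|_\infty\le S\sqrt D$, Lemma~\ref{L1}(a) shows that the left side is at least $cnS/\sqrt D$. As $D^2=o(\sqrt n)$, we obtain $S\le C\sqrt D$. This proves (a).

Now let $|m(x)|\le A$, and take the weights of Lemma~\ref{L1}(c) with $b=n^{-1/(5d)}$. By (a), $|m|\le A+1$ at the covariates that they charge. We have $1/H'(u)\le4e^{|u|}$, so \eqref{bl} and the Cauchy--Schwarz inequality give
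\[
\Var_\theta\eta(x)\le n^{-2}+\sum_ia_i^2E_\theta\{1/H'(\eta(X_i))\}\le Cn^{-4/5}.
\]
For $Z=\eta(x)-m(x)$, Taylor's theorem gives $|E_\theta H(\eta(x))-H(m(x))|\le CE_\theta(Z^2e^{|Z|})$. Here $E_\theta e^{2|Z|}\le C$, and $E_\theta Z^4\le C(E_\theta Z^2)^2$ by (F2). This proves (b).
\end{proof}

For real $g,f\in\HH$, define the residual
\[
\mathcal E_g(f)=n\int\{H(\eta_0)-H(g)\}f\,dQ-\langle g,f\rangle_\HH .
\]

\begin{lem}\label{L4}
Let $g=g_n\in\HH$ be non-random and uniformly bounded. With probability tending to one, for every $|\theta|\le\sqrt n\log n$ there is a measure $W$ satisfying \eqref{coer} with $M=CD$, such that
\[
|m_\theta(x)-g(x)-\mathcal E_g(R_x)|\le CD^3/\sqrt n\qquad\text{for all }x .
\]
\end{lem}

\begin{proof}
Put $u=m-g$. We claim that
\begin{equation}\label{secant}
\bar H_i-H(g(X_i))=w_iu(X_i)+\varepsilon_i,\qquad w_i\ge\frac c{1+|m(X_i)|},\qquad|\varepsilon_i|\le n^{-3/4}.
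\end{equation}
Fix a large $A$. If $|m(X_i)|\le A$, this follows from Lemma~\ref{L3}(b) and the mean value theorem. Otherwise, by \eqref{shift}, the left side has the sign of $u(X_i)$ and modulus at least $c$, so we may take $\varepsilon_i=0$.

By Lemmas~\ref{L3}(a) and~\ref{L1}(a), $W=\sum_iw_i\delta_{X_i}$ satisfies \eqref{coer} with $M=CD$. Equation \eqref{stein} becomes
\[
a(u,f)=\sum_i\{Y_i-H(g(X_i))-\varepsilon_i\}f(X_i)+\theta f(x_0)-\langle g,f\rangle_\HH .
\]
Take $f=R_x$, and apply Lemma~\ref{L1}(b) and \eqref{green0}.
\end{proof}

\subsection{Proofs of Theorems~\ref{T1}, \ref{T2}(i) and~\ref{T3}(i)}

Split the integral in $\mathcal E_g(R_x)$ over $B(x,\rho)$ and its complement. Use \eqref{green0} on the first part, and Lemma~\ref{L2} with $\epsilon=1/20$ on the second. By Lemma~\ref{L4}, with probability tending to one, for all $x$ and $|\theta|\le\sqrt n\log n$,
\begin{equation}\label{local}
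|m_\theta(x)-g(x)|\le CD^3\Big\{\sup_{B(x,\rho)}|g-\eta_0|+\frac{1+\|g\|_\HH}{\sqrt n}+e^{-c\rho/\ell_n}\Big\}.
\end{equation}
Theorem~\ref{T1} follows from \eqref{chernoff}. One more power of $\log n$ absorbs the constant that depends on the law of the data and on the bound for $g$.

Let $\chi$ be a Gevrey cutoff, equal to one near $x_0$ and supported where $\eta_0$ is smooth, and take $\rho$ small. For Theorem~\ref{T2}(i), let $g_n=S_n(\chi\eta_0)$. By \eqref{ell} and \eqref{trunc}, each term in braces in \eqref{oracle} tends to zero faster than every power of $1/\log n$.

For Theorem~\ref{T3}(i), take $\chi$ supported where $\eta_0$ is analytic, and let $g_n=\chi\eta_0$. This lies in $\HH$ by (F3), because $\varphi(t)=o(\sqrt t)$. The first term in braces vanishes, and the last is $O(1/n)$ by \eqref{ell}. \qed

\subsection{Proof of sufficiency in Theorem~\ref{T6}}

Primes refer to the second data set. Apply \eqref{local} with $g=S_n(\chi\eta_0)$ to both data sets. It shows that $m_\theta$ and $m_\theta'$ are bounded by a constant on a small ball $U=B(x_0,\rho)$ on which the responses agree. Put $u=m_\theta-m_\theta'$. For $X_i\in U$, Lemma~\ref{L3}(b) gives
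\[
\bar H_i-\bar H_i'=w_iu(X_i)+\varepsilon_i,\qquad w_i\ge c,\qquad|\varepsilon_i|\le2n^{-3/4}.
\]
For the other indices put $w_i=1$, and let $W=\sum_iw_i\delta_{X_i}$. Then \eqref{coer} holds with $M=C$. Subtracting the two versions of \eqref{stein}, we get
\[
u(x_0)=-\sum_{X_i\in U}\varepsilon_iR_{x_0}(X_i)+\sum_{X_i\notin U}\{Y_i-Y_i'-\bar H_i+\bar H_i'+u(X_i)\}R_{x_0}(X_i).
\]
Taking $f=1$ in \eqref{stein} shows that $\sum_i\bar H_i\le Cn$, and likewise for the second data set. The coefficients in braces therefore have total modulus at most $CnD$. By \eqref{green0}, \eqref{ell} and Lemma~\ref{L2}, $|u(x_0)|\le CDn^{-3/4}$. Integrating in $\theta$, we find that the two cumulant generating functions of $\eta(x_0)$ differ by $o(1)$, uniformly for $|\theta|\le\sqrt n\log n$.

The Cram\'er--Rao inequality for the addition of a constant to $\eta$, together with $H'\le H$, gives at $\theta=0$
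\[
\Var_0\eta(x_0)\ge\Big(\|1\|_\HH^2+\sum_i\bar H_i\Big)^{-1}\ge c/n .
\]
Standardize both posterior laws by the mean and standard deviation of the first. Both are log-concave, and the ratio of their moment generating functions tends to one on $[-1,1]$.

Consider any sequence of data sets satisfying these bounds. By (F2), each subsequence has a further subsequence along which the first law converges to a law with a density, with convergence of the moment generating functions near zero. The second law then has the same weak limit. By (F2), both converge in total variation. \qed

\subsection{Proof of Theorem~\ref{T5}}\label{pfT5}

Choose $\rho\le1$ and $g\in\HH$ such that the hypotheses hold, and $g=\eta_0$, on $B(x_0,3\rho)$. Fix $0<\epsilon\le1/(20d)$. By \eqref{shift}, in both models,
\[
(Y_i-\bar H_i)m(X_i)\le C(1+Y_i^2).
\]
Take $f=m$ in \eqref{stein}. Use this inequality outside $B(x_0,3\rho)$, and use \eqref{sign} and Lemma~\ref{L1}(b) inside. Since $\|m\|_n\le C\sqrt n\|m\|_\HH$, we obtain
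\[
\|m\|_\HH^2+c\sum_{X_i\in B(x_0,3\rho)}|m(X_i)|\le Cn+CD\sqrt n\|m\|_\HH .
\]
Both terms on the left are therefore at most $CnD^2$. Lemma~\ref{L1}(c) with $b=n^{-\epsilon/(4d+4)}$ now gives $|m|+|\nabla m|\le n^{\epsilon/2}$ on $B(x_0,2\rho)$.

This local bound is all that the proofs of Lemma~\ref{L3}(b) and \eqref{secant} need for $X_i\in U=B(x_0,\rho)$. So \eqref{secant} holds for those indices. By Lemma~\ref{L1}(a), the measure
\[
W=\sum_{X_i\in U}w_i\delta_{X_i}+n1_{U^c}\,dx
\]
satisfies \eqref{coer} with $M=n^\epsilon$. With $u=m-g$ and $R=R_{x_0}$, equation \eqref{stein} gives
\begin{align*}
u(x_0)={}&\sum_{X_i\in U}\{Y_i-H(g(X_i))-\varepsilon_i\}R(X_i)+\theta R(x_0)-\langle g,R\rangle_\HH\\
&+\sum_{X_i\notin U}(Y_i-\bar H_i)R(X_i)+n\int_{U^c}uR\,dx .
\end{align*}
The first line has modulus at most $CMD^2/\sqrt n$, by Lemma~\ref{L1}(b) and \eqref{green0}. In the second line, $\sum_i(Y_i+\bar H_i)\le Cn$ as before, $\|u\|_\infty\le CD\sqrt n$, and $|R|\le2n^{-2+5\epsilon}$ on $U^c$ by Lemma~\ref{L2} and \eqref{ell}. Hence $|u(x_0)|\le n^{-1/2+6\epsilon}$. Since $\epsilon$ is arbitrary, \eqref{chernoff} completes the proof. \qed

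\section{Proofs of the negative results}\label{appC}

Take $x_0=0$ and $dQ=dx$, and let the responses be exactly Bernoulli or Poisson. Put
\[
w_0=H'(0),\qquad N(v)=\frac{H(v)-H(0)}{w_0}-v,\qquad\mu_z(j)=\frac1{1+e^{\Phi(j)-z}} .
\]
The function $N$ is analytic near zero, and $N(v)=O(v^2)$. Let $T_n$ be the Fourier multiplier $\mu_z$ with $z=\log(nw_0)$. It preserves real functions and maps $L^2$ into $\HH$.

We call a pair $(f,v)$ of real functions a \emph{block} for the sample size $n$ if $f$ is smooth, $\|v\|_\infty\le1$, and
\begin{equation}\label{fixed}
v=T_n\{f-N(v)\}.
\end{equation}
Comparing Fourier coefficients shows that \eqref{fixed} is equivalent to
\begin{equation}\label{block}
\langle v,u\rangle_\HH=n\int\{w_0f+H(0)-H(v)\}u\,dx\qquad\text{for all real }u\in\HH .
\end{equation}
Thus $\mathcal E_v=0$ when $H(\eta_0)=H(0)+w_0f$.

\subsection{Combining blocks into one truth}

\begin{lem}\label{L5}
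Let Assumption~\ref{A4} hold and fix $\rho>0$. Suppose that for infinitely many $n$ there are blocks $(f_n,v_n)$ with $f_n=0$ on $B(0,2\rho)$, and
\[
\|f_n\|_\infty+\sup_{|x|\ge\rho}|v_n(x)|\to0,\qquad v_n(0)\ge\max\{n^{-1/4},\exp(-k_n^{0.6})\}.
\]
Then there is a continuous $\eta_0$, vanishing on $B(0,\rho)$, for which the posterior is displaced at $0$ by $v_n(0)/2$. If $f_n,v_n\to0$ in $C^\infty$, then $\eta_0$ can be taken in $C^\infty$.
\end{lem}

\begin{proof}
We construct Gevrey functions $\eta^l$, each vanishing on a neighbourhood of the closure of $B(0,\rho)$, and increasing sample sizes $n_l$. Start from $\eta^1=0$ and $n_0=1$. Given $\eta^l$ and a large $n=n_l$, define $\zeta^l$ by
\[
H(\zeta^l)=H(\eta^l+v_n)-H(v_n)+H(0)+w_0f_n .
\]
The right side equals $H(0)$ wherever $\eta^l$ and $f_n$ vanish, and it tends uniformly to $H(\eta^l)$ as $n\to\infty$. So $\zeta^l$ is well defined and smooth, and vanishes near the closed ball. Mollify it by (F3) to get $\eta^{l+1}$, with $\|\eta^{l+1}-\zeta^l\|_{C^l}\le1/n_l$.

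Choose $n_l$ so large that
\[
\|\eta^{l+1}-\eta^l\|_\infty\le2^{-l}/n_{l-1},\qquad\|S_{n_l}\eta^l-\eta^l\|_\infty\le\exp(-k_{n_l}^{0.65}).
\]
If $f_n,v_n\to0$ in $C^\infty$, impose the first bound in $C^l$. Then $\eta^l$ converges to a function $\eta_0$ of the required regularity, with $\|\eta^l\|_\infty\le1$ and $\|\eta_0-\zeta^l\|_\infty\le2/n_l$.

For $n=n_l$, take $g=S_n\eta^l+v_n$. By \eqref{block},
\[
\mathcal E_g(u)=n\int\{H(\eta_0)-H(\zeta^l)+H(\eta^l+v_n)-H(g)\}u\,dx-\langle S_n\eta^l,u\rangle_\HH .
\]
By \eqref{green0} and \eqref{trunc},
\[
|\mathcal E_g(R_0)|\le CD^2\{\exp(-k_n^{0.65})+n^{-3/8}\}=o(v_n(0)).
\]
Also $g(0)=v_n(0)\{1+o(1)\}$. Lemma~\ref{L4} and \eqref{chernoff} give the displacement.
\end{proof}

\subsection{The square root barrier}

Let $\|f\|_{\mathcal A}=\sum_j|\hat f_j|$ be the norm of the Wiener algebra.

\begin{lem}\label{L6}
Let Assumption~\ref{A3} hold. There is an absolute constant $C_0$ such that for every $J\ge1$ there is $\rho>0$ with the following property. Let $|j|$ be large, $|h|\le J$, and
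\[
2C_0/\Phi(j)\le\tau\le\min\{1,|\Phi(j+h)-\Phi(j)|\}.
\]
Then there are an integer $n$, with $\log n=\Phi(j)+O(1)$, and a block $(f,v)$ for $n$, such that $f=0$ on $B(0,2\rho)$ and
\[
v(0)\ge ce^{-2C_0/\tau},\qquad\|v\|_\infty\le Ce^{-C_0/\tau},\qquad\|f\|_{C^p}\le C_{p,J}|j|^pe^{-C_0/\tau}\quad(p\ge0).
\]
\end{lem}

\begin{proof}
Let $\chi(x)=\chi_0(x/\rho)$, where $\chi_0$ is a fixed smooth cutoff equal to one on the ball of radius two. Then $\|\chi(1-e_h)\|_{\mathcal A}\le C|h|\rho\le1/20$ for small $\rho$. The function $\psi=(1-\chi)(e_j-e_{j+h})$ vanishes on $B(0,2\rho)$, and $\|\psi\|_{\mathcal A}\le2.05$. Consider
\[
F(z)=\sum_l\mu_z(l)\hat\psi_l
\]
on the rectangle $|\operatorname{Re}z-\Phi(j)|\le1$, $0\le\operatorname{Im}z\le\pi-\tau/2$. There $|\mu_z|\le1/\sin(\tau/2)\le\pi/\tau$, so $F$ is holomorphic and $|F|\le7/\tau$.

Let $z_*=\Phi(j)+\ii(\pi-\tau)$ and $\Delta=\Phi(j+h)-\Phi(j)$. Since $|e^\Delta-1|\ge\tau/2$,
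\[
|\mu_{z_*}(j)-\mu_{z_*}(j+h)|=\frac{|e^\Delta-1|}{|1-e^{\ii\tau}|\,|1-e^{\Delta+\ii\tau}|}\ge\frac{|e^\Delta-1|}{\tau(\tau+|e^\Delta-1|)}\ge\frac1{3\tau}.
\]
Hence $|F(z_*)|\ge1/(3\tau)-\pi/(20\tau)\ge1/(6\tau)$.

Separation of variables shows that the base of the rectangle has harmonic measure at least $\sinh(\pi\tau/4)/\sinh(\pi^2/2)\ge c\tau$ at $z_*$. The maximum principle for $\log(\tau|F|/7)$ then gives $|F|\ge4e^{-C_0/\tau}$ at some point of the base, for a suitable absolute $C_0$.

That point lies within $Ce^{-\Phi(j)}$ of $\log(nw_0)$ for some integer $n$. On the real line $|F'|\le1$, and by hypothesis $e^{-C_0/\tau}\ge e^{-\Phi(j)/2}$. Therefore $|T_n\psi(0)|\ge2e^{-C_0/\tau}$. Replacing $\psi$ by one of $\pm\operatorname{Re}\psi$, $\pm\operatorname{Im}\psi$, we may assume that it is real and that $T_n\psi(0)\ge e^{-C_0/\tau}$.

Put $f=\alpha\psi$, where $\alpha=c_2e^{-C_0/\tau}$ and $c_2$ is a small constant. On the Wiener algebra $T_n$ has norm at most one, and for $v,v'$ of small norm the power series of $N$ gives
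\[
\|N(v)-N(v')\|_{\mathcal A}\le C(\|v\|_{\mathcal A}+\|v'\|_{\mathcal A})\|v-v'\|_{\mathcal A}.
\]
The contraction principle yields a solution of \eqref{fixed} with $\|v-\alpha T_n\psi\|_{\mathcal A}\le C\alpha^2$. Hence $v(0)\ge\alpha e^{-C_0/\tau}/2$, and the other bounds are immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
We may assume that $\delta<1/4$. Fix $A>4C_0/\delta$. We claim that, if $J$ is large, there are infinitely many $j$ with $\Phi(j+h)-\Phi(j)\ge A/\Phi(j)$ for some $|h|\le J$.

Otherwise $\Phi(j+h)^2\le\Phi(j)^2+3A$ for all large $|j|$ and all $|h|\le J$. Any $j$ can be reached from the origin by at most $\sqrt d\,|j|/J+d$ such steps, directed outwards. Hence $\limsup\Phi(j)^2/|j|\le3A\sqrt d/J$, which is false for large $J$.

Apply Lemma~\ref{L6} to these $j$, with $\tau=A/\Phi(j)$. Then $v_n(0)\ge2n^{-\delta}$, and $f_n\to0$ in $C^\infty$ by Assumption~\ref{A3}. Define $H(\eta_{0,n})=H(0)+w_0f_n$ for the resulting sample sizes, and $\eta_{0,n}=0$ for the others. Since $\mathcal E_{v_n}=0$, Lemma~\ref{L4} and \eqref{chernoff} give the result.
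\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(ii)]
Again let $\delta<1/4$. For some $\kappa>0$, infinitely many integers $k$ satisfy $\varphi(k)\ge\kappa\sqrt k$. Fix $A>4C_0/(\kappa\delta)$, and take $j=(k,0,\dots,0)$ and $h=(J,0,\dots,0)$. If the integer $J$ is large, then
\[
\Phi(j+h)-\Phi(j)\ge cJ\varphi(k)/k\ge A/\sqrt k .
\]
Apply Lemma~\ref{L6} with $\tau=A/\sqrt k$. Then $k_n\sim k$, and
\[
v_n(0)\ge c\exp(-2C_0\sqrt k/A)\ge\max\{2n^{-\delta},\exp(-k_n^{0.6})\}.
\]
By \eqref{fixed} and \eqref{count}, both $f_n$ and $v_n$ have $C^p$ norm at most $C_pk^{d+p}\exp(-C_0\sqrt k/A)$, which tends to zero. Lemma~\ref{L5} completes the proof.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{T6}]
Generate $Y_i$ from the truth just constructed, with $\delta=1/5$, and $Y_i'$ from the zero function. They can be coupled to agree when $X_i$ is near $0$. By Lemma~\ref{L4} with $g=0$ and \eqref{chernoff}, the second posterior contracts at rate $n^{-1/3}$. The first is displaced by $n^{-1/5}$. So their distance tends to one along a subsequence.
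\end{proof}

\subsection{Proof of Theorem~\ref{T2}(ii)}

We construct blocks for Lemma~\ref{L5} with $v_n(0)$ bounded below. Define $k$ by $\varphi(k)=\log(nw_0)$, so that $k\sim k_n$. Consecutive values of $k$ have ratio tending to one. Since $\varphi(t)\ne o(t/\log t)$, there is thus $c_0>0$ such that
\[
\tau=\varphi'(k)\ge c_0/\log k
\]
for infinitely many $n$. We consider only these $n$. The multiplier of $T=T_n$ is $\mu(|j|)$, where $\mu(t)=1/\{1+e^{\varphi(t)-\varphi(k)}\}$ is non-increasing.

Put $p=4+3/(2d-2)$, and let $\nu$ be as in (F5). Since $d\ge2$,
\begin{equation}\label{expo}
2\le p/2\le p-2<\frac{2d}{d-1}<p,\qquad(p-2)\nu>1 .
\end{equation}
Fix $\epsilon\in(0,\nu)$ with $(p-2)(\nu-\epsilon)>1+2\epsilon$, and then $\rho\le1/10$ with $4\pi\rho/c_0<\epsilon$. Write $\|\cdot\|_{(q)}$ for the $L^q$ norm with respect to the measure $k^d\,dx$, and put $\|v\|_*=\|v\|_{(p)}+\|v\|_\infty$.

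\subsubsection{A remote perturbation that focuses at the origin}

Let $\chi$ be a smooth probability density supported in $(3\rho,4\rho)$, and let $F(s)=\int\chi(u)\sin(us)\,du$. This is an odd Schwartz function. Put
\[
I=\int_0^\infty F(t-k)\mu(t)\,dt .
\]
For $|s|\le\sqrt k$, \eqref{rv} gives $\varphi(k+s)-\varphi(k)=\tau s\{1+O(|s|/k)\}$. Hence $\mu(k+s)=(1+e^{\tau s})^{-1}+O(|s|/k)$. Integrating by parts and using the characteristic function of the logistic law, we get
\[
I=-\int\frac{\chi(u)}u\,\frac{\pi u/\tau}{\sinh(\pi u/\tau)}\,du+O(1/k).
\]
Since $y/\sinh y\ge e^{-y}$ for $y>0$, it follows that $|I|\ge k^{-\epsilon}$ for large $n$.

Let $\omega_d$ be the area of the unit sphere in $\mathbb R^d$, and let $\beta(s)$ be the mean of $e^{\ii s\xi_1}$ over that sphere. Then $\beta(0)=1$ and $|\beta(s)|+|\beta'(s)|\le C(1+s)^{-(d-1)/2}$. Let $P(t)$ be either $F(t-k)$ or $F(t-k)\mu(t)$. Integration by parts against (F5) gives, uniformly in $x\in[-\pi,\pi]^d$,
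\begin{align}
k^{1-d}\sum_jP(|j|)e_j(x)
&=\omega_d\int_0^\infty P(t)(t/k)^{d-1}\beta(t|x|)\,dt+O(k^{-\nu})\notag\\
&=\omega_d\,\beta(k|x|)\int_0^\infty P(t)\,dt+O(k^{-\nu}).\label{shell}
\end{align}
The first step uses the monotonicity of $\mu$. The second uses the rapid decay of $F$, and the fact that the $t$-derivative of $(t/k)^{d-1}\beta(t|x|)$ is $O(k^{-\nu})$ on $[k/2,2k]$.

Define
\[
\psi=\frac{k^{1-d}}{\omega_dI}\sum_jF(|j|-k)e_j .
\]
Since $F$ is odd, \eqref{shell} gives
\begin{equation}\label{focus}
\|\psi\|_\infty\le Ck^{\epsilon-\nu},\qquad T\psi(x)=\beta(k|x|)+E(x),\qquad\|E\|_\infty\le Ck^{\epsilon-\nu}.
\end{equation}
By Parseval's identity and the decay of $\beta$, we have $\|E\|_{(2)}^2\le Ck^{1+2\epsilon}$. Hence
\[
\|E\|_{(p)}^p\le Ck^{1+2\epsilon-(p-2)(\nu-\epsilon)}\to0 .
\]
So $\|E\|_*\to0$, and \eqref{expo} gives $\|T\psi\|_*\le C$.

For $|x|\le5\rho/2$, (F4) shows that the sum defining $\psi(x)$ is the imaginary part of the Fourier transform, at $k$, of a smooth compactly supported function of $u$. It therefore decays faster than every power of $k$, uniformly in such $x$. Multiply $\psi$ by a fixed smooth function that is zero on $B(0,2\rho)$ and one outside $B(0,5\rho/2)$. By \eqref{count}, all the estimates above remain valid, and now $\psi=0$ on $B(0,2\rho)$.

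\subsubsection{Solving the nonlinear equation}

With respect to $k^d\,dx$, the operator $T$ is convolution with $G=k^{-d}\sum_j\mu(|j|)e_j$, which is bounded by \eqref{count}. The multiplier is unimodal on each coordinate line. Applying \eqref{count} in dimension $d-1$, we get
\[
\sum_j|\mu(|j+h|)-\mu(|j|)|^2\le\sum_j|\mu(|j+h|)-\mu(|j|)|\le C|h|k^{d-1}.
\]
By Parseval's identity, $\|(1-e_h)G\|_{(2)}^2\le C|h|/k$.

For $1\le R\le\pi k$, let $h$ run through the coordinate vectors multiplied by $\max(1,\lfloor k/R\rfloor)$. At each point of the shell $R/k\le\max_l|x_l|\le2R/k$, one of these has $|1-e_h|\ge c$. Summing over dyadic shells gives
\begin{equation}\label{tail}
\|G1_{\{|x|>R/k\}}\|_{(2)}^2\le C/R,\qquad R\ge1 .
\end{equation}
H\"older's inequality on each shell now shows that $\|G\|_{(q')}\le C$ whenever $2\le q<2d/(d-1)$, where $q'$ is the conjugate exponent. Thus $T:L^q\to L^\infty$ is uniformly bounded for $q=p/2$ and for $q=p-2$. Riesz--Thorin interpolation between the latter bound and $T:L^2\to L^2$ gives a uniform bound for $T:L^{p/2}\to L^p$. Therefore $\|Tu\|_*\le C\|u\|_{(p/2)}$. For $\|v\|_*,\|v'\|_*\le1$ it follows that
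\[
\|T\{N(v)-N(v')\}\|_*\le C(\|v\|_*+\|v'\|_*)\|v-v'\|_* .
\]
Put $f_n=\alpha\psi$, with a small constant $\alpha>0$. The Picard iterates for \eqref{fixed} converge geometrically, uniformly in $n$, to a solution $v_n$ with $\|v_n-\alpha T\psi\|_*\le C\alpha^2$. By \eqref{focus}, $v_n(0)\ge\alpha/2$ and $\|f_n\|_\infty\to0$.

It remains to show that $v_n\to0$ uniformly away from the origin. Call a sequence $u_n$ \emph{tight} in one of our norms if it is bounded and
\[
\lim_{R\to\infty}\limsup_n\|u_n1_{\{|x|>R/k\}}\|=0 .
\]
The sequence $T\psi$ is tight in $\|\cdot\|_*$, since $\|E\|_*\to0$. The map $N$ takes sequences that are tight in $\|\cdot\|_*$ to sequences that are tight in $\|\cdot\|_{(p/2)}$.

In turn, $T$ takes the latter to sequences that are tight in $\|\cdot\|_*$. Indeed, since $T$ is bounded between these norms, it suffices to consider $u_n$ supported in $B(0,R/k)$ for a fixed $R$. Such a sequence is bounded in $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$. The claim then follows from Young's inequality, because the tail of $G$ is small in $\|\cdot\|_{(2)}$ and $\|\cdot\|_{(p)}$ by \eqref{tail}.

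Every Picard iterate is therefore tight, and so is the limit $v_n$. In particular, $\sup_{|x|\ge\rho}|v_n(x)|\to0$. Lemma~\ref{L5} gives a continuous truth, vanishing near $0$, for which the posterior is displaced by $\alpha/4$. \qed

\end{document}
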